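\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{On exact controllability in $L^2$ for Schr\"odinger equations\\ with $L^1_tL^\infty_x$ control potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Schr\"odinger equation controlled by a real potential $V(t,x)$ of class $L^1_tL^\infty_x$. On a connected closed manifold or a bounded Dirichlet domain, with a bounded drift potential and controls compactly supported in an open set $\omega$, we prove a dichotomy. If the linear equation is observable from a compact subset of $\omega$, then every unit vector of $L^2$ can be steered exactly to every other one, in a uniform time. Otherwise all attainable sets are meager. On $\R^d$, with a drift potential in $L^q$, $\max(1,d/2)<q<\infty$, and controls of unrestricted support, exact controllability holds in every positive time. Without drift potential, controls which are $L^p$ in time with $p>1$ reach only a meager set on the two-sphere and, by a theorem of Lampart, on $\R^d$. Thus, in contrast with the case of scalar controls, the Ball--Marsden--Slemrod obstruction does not extend to $p=1$.
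\end{abstract}

\section{INTRODUCTION}

\subsection{Bilinear control by a potential}

Let $\Omega$ be a Riemannian manifold of dimension $d\geq1$, $H=-\Delta+Q$ a self-adjoint operator in $L^2=L^2(\Omega,\mathbf C)$, and $\psi_0$ a point of the unit sphere $\cS$ of $L^2$. We consider the bilinear system
\begin{equation}\label{EQ_main}
\begin{cases}
i\partial_t\psi=H\psi+V(t,x)\psi,\\
\psi(0)=\psi_0.
\end{cases}
\end{equation}
The control $V$ is a \emph{potential}, that is, a real measurable function of $(t,x)$. Its \emph{cost} is
$$
\|V\|_{1,\infty}=\int\|V(t,\cdot)\|_{L^\infty}\dd t.
$$
If the cost is finite on bounded time intervals, then \eqref{EQ_main} has a unique mild solution $\Upsilon^V_{t,0}\psi_0$, and the propagator $\Upsilon^V_{t,s}$ is unitary. We work under one of the following assumptions.

\begin{assumption}\label{ASS_bounded}
$\Omega$ is a connected open subset of a closed smooth Riemannian manifold $\mathcal M$, the function $Q$ is real and bounded, the form domain of $H$ is $H^1_0(\Omega)$, and $\omega$ is a nonempty open subset of $\Omega$.
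\end{assumption}

\begin{assumption}\label{ASS_whole}
$\Omega=\R^d$, the function $Q$ is real and belongs to $L^q$ with $\max(1,d/2)<q<\infty$, and $H$ is the form sum.
\end{assumption}

Assumption~\ref{ASS_bounded} covers connected closed manifolds and all bounded domains of $\R^d$, with no condition on the boundary.

\begin{definition}
Let $\mathcal V_\omega$ be the set of potentials of locally finite cost which vanish for $x$ outside some compact subset of $\omega$. The \emph{attainable set} from $\psi_0$ with controls in a class $\mathcal V$ is
$$
\mathcal A(\psi_0,\mathcal V)=\{\Upsilon^V_{t,0}\psi_0\mid t\geq0,\ V\in\mathcal V\}.
$$
\end{definition}

Our main result characterizes the exact controllability of \eqref{EQ_main} in its natural state space.

\begin{thm}\label{THM_main}
Under Assumption~\ref{ASS_bounded}, the following assertions are equivalent.
\begin{enumerate}
\item[$1)$] There exist a compact set $K_0\subset\omega$ and $T,C>0$ such that
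\begin{equation}\label{EQ_obs}
\|f\|^2\leq C\int_0^T\|\one_{K_0}e^{-itH}f\|^2\dd t\qquad\text{for every }f\in L^2.
\end{equation}
\item[$2)$] There exists $T_0\geq0$ such that, for every $T_1>T_0$ and all $\psi_0,\psi_1$ in $\cS$, some $V$ in $\mathcal V_\omega$ satisfies $\Upsilon^V_{T_1,0}\psi_0=\psi_1$.
\item[$3)$] For some $\psi_0$ in $\cS$, the set $\mathcal A(\psi_0,\mathcal V_\omega)$ is not meager in $\cS$.
\end{enumerate}
In $2)$, one can take $V$ in $L^1([0,T_1],C_0(\omega))$, with a cost bounded independently of $\psi_0$, $\psi_1$ and $T_1$. If $\omega=\Omega=\mathcal M$, then $2)$ holds with $T_0=0$.
\end{thm}

By duality, \eqref{EQ_obs} means that the linear equation with a complex additive control in $K_0$ is exactly controllable, so the linear theory applies directly. For $Q=0$ and $\Omega=\mathcal M$, assertion 1) holds if every geodesic meets $\omega$ \cite{Leb}. It holds for every $\omega$ on flat tori \cite{AM} and on negatively curved surfaces \cite{DJN}. One cannot take $T_0=0$ when $\omega$ is not dense: if $\psi_0\in C_c^\infty(\Omega\setminus\overline\omega)$, then $\|\Upsilon^V_{t,0}\psi_0-\psi_0\|\leq t\|H\psi_0\|$ for all $V\in\mathcal V_\omega$.

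Our second result concerns the whole space, with controls of unrestricted support.

\begin{thm}\label{THM_whole}
Under Assumption~\ref{ASS_whole}, for every $T>0$ and all $\psi_0,\psi_1$ in $\cS$, there exists a potential $V$ on $[0,T]\times\R^d$ such that $\|V\|_{1,\infty}\leq24$ and $\Upsilon^V_{T,0}\psi_0=\psi_1$.
\end{thm}

A bounded term in the drift can be absorbed in the control. Hence, with a larger cost, Theorem~\ref{THM_whole} applies to the hydrogen atom. The potential in this theorem is jointly measurable; we do not claim that $t\mapsto V(t,\cdot)$ is Bochner measurable in $L^\infty$.

\subsection{The Ball--Marsden--Slemrod obstruction}

Nothing of this kind is possible with a scalar control and a bounded control operator.

\begin{thm}[\cite{BMS} for $p>1$, \cite{BCC,BCC2} for $p=1$]\label{THM_BMS}
Let $A$ generate a $C^0$-semigroup on a Banach space, let $B$ be bounded and let $p\geq1$. The states reached by $\dot\psi=A\psi+u(t)B\psi$ from a given $\psi_0$, with scalar $u$ in $L^p_{loc}$, lie in a countable union of compact sets.
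\end{thm}

The case $p=1$ was left open in \cite{BMS} and settled by Boussa\"id, Caponigro and Chambrion; see \cite{Dirr} for semilinear systems. Lampart then showed that on $\R^d$ the obstruction remains when the shape of the potential is also free. Denote by $\mathcal V^{>1}$ the set of potentials such that $t\mapsto\|V(t,\cdot)\|_\infty$ is in $L^p_{loc}$ for some $p>1$.

\begin{thm}[Theorem 2 in \cite{Lam}]\label{THM_Lampart}
Let $\Omega=\R^d$ and $Q=0$. For every $\psi_0$, the set $\mathcal A(\psi_0,\mathcal V^{>1})$ is contained in a countable union of compact sets.
\end{thm}

In view of Theorem~\ref{THM_BMS}, one could expect Theorem~\ref{THM_Lampart} to extend to $p=1$. Theorem~\ref{THM_whole} shows that the attainable set jumps instead to the whole sphere $\cS$. The exponent is sharp in Theorem~\ref{THM_main} as well.

\begin{proposition}\label{PRO_sphere}
Let $\Omega$ be the round sphere $\mathbf S^2$ and $Q=0$. For every $\psi_0$ in $\cS$, the set $\mathcal A(\psi_0,\mathcal V^{>1})$ is meager in $\cS$.
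\end{proposition}

To our knowledge, the published exact controllability results for bilinear Schr\"odinger equations all concern states more regular than $L^2$. In dimension one they use finitely many scalar controls, see for instance \cite{BL,BD,Ner}. In higher dimension, the closest results are those of Puel \cite{Puel} and of Beauchard and Laurent \cite{BL2}. They use infinite dimensional controls, as we do, and are local near an eigenstate. Real additive controls on tori, which arise by linearization, are studied in \cite{WW}.

Linearization at the ground state cannot give Theorem~\ref{THM_main}. Indeed, $\mathbf S^2$ carries eigenfunctions with unit $L^2$ norm and arbitrarily small $L^1$ norm, on which the linearized control has almost no effect. We use a second order mechanism. To correct an error of size $\delta$, we extract from the state a high frequency wave of norm about $\sqrt\delta$ and focus it on the error. There, an oscillating potential of cost about $\sqrt\delta$ converts a part of this wave into the correction. The rest of the wave is then returned to the state. These pulses are very short, so that only their $L^1$ norm in time is small. On $\R^d$ the auxiliary wave escapes, and we bring it back with a distant bounded potential acting as a mirror.

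Two ingredients are adapted from earlier work. The resonant coupling of two waves is the principle of Bragg diffraction and holography \cite{Kog} and of the rotating wave approximation (see \cite{Cha}). Large phases are used to transport densities, and so to obtain approximate controllability, by Beauchard and Pozzoli \cite{BP}. The new point is a bound on the cost which tends to zero with the $L^2$ size of the error, whatever its shape.

\subsection{Content}

Section~\ref{SEC_basic} collects facts about propagators and oscillating states, and Section~\ref{SEC_coupling} constructs the pulses. Section~\ref{SEC_ball} contains the main estimate on the cost. Theorem~\ref{THM_main}, Theorem~\ref{THM_whole} and Proposition~\ref{PRO_sphere} are proved in Sections~\ref{SEC_proof_main}, \ref{SEC_proof_whole} and \ref{SEC_sphere}.

\section{BASIC FACTS ABOUT OSCILLATING STATES}\label{SEC_basic}

In Sections~\ref{SEC_basic} and \ref{SEC_coupling}, either Assumption~\ref{ASS_bounded} holds or $H=-\Delta$ on $\R^d$. The facts in Section~\ref{SEC_notation} also hold under Assumption~\ref{ASS_whole}.

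\subsection{Notations}\label{SEC_notation}

The norm $\|\cdot\|$ is that of $L^2$, and remainders such as $o(1)$ are measured in this norm. Elements of $L^2(K)$ are extended by zero. We set $\sgn z=z/|z|$ and $\sgn0=1$.

If $i\partial_tw=(H+V)w+r$ in the mild sense, the Duhamel formula gives
\begin{equation}\label{EQ_Duhamel}
\|w(t)-\Upsilon^V_{t,s}w(s)\|\leq\int_s^t\|r(\tau)\|\dd\tau.
\end{equation}
In particular $\|\Upsilon^V_{t,s}-\Upsilon^W_{t,s}\|\leq\|V-W\|_{1,\infty}$. Moreover, $\Upsilon^{V_n}_{t,s}\to\Upsilon^V_{t,s}$ strongly if $V_n\to V$ almost everywhere and the functions $\|V_n(t,\cdot)\|_\infty$ have a common integrable majorant.

If $F$ is a diffeomorphism defined near a compact set $K$, we write
$$
F_\#f=\big(|\det dF|^{-1/2}\one_Kf\big)\circ F^{-1}.
$$
This is an isometry from $L^2(K)$ onto $L^2(F(K))$.

\subsection{Beams}

\begin{definition}
A \emph{beam} is a pair $(K,S)$, where $K\subset\Omega$ is compact and $S$ is a smooth real function near $K$ with $\nabla S\neq0$ on $K$. Its \emph{rays} are the curves $s\mapsto F_s(x)=\exp_x(2s\nabla S(x))$, $x\in K$. The beam is \emph{regular at time $s$} if its rays stay in $\Omega$ between the times $0$ and $s$, and $F_s$ is a diffeomorphism from a neighborhood of $K$ onto its image.
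\end{definition}

Caustics are allowed at intermediate times. We use the classical WKB--Maslov theorem \cite{MF,Dui} in the following form.

\begin{proposition}\label{PRO_WKB}
Let $(K,S)$ be regular at time $s\in\R$. There exist a beam $(F_s(K),S_s)$ and a locally constant function $\nu$ of modulus one on $K$ such that, for every $f$ in $L^2(K)$,
$$
e^{-ishH}\big(fe^{iS/h}\big)=(F_s)_\#(\nu f)\,e^{iS_s/h}+o(1)\qquad\text{as }h\to0^+.
$$
For $s$ near $0$ the beam is regular, $\nu=1$, the remainder is uniform in $s$, and $S_s$ is the smooth solution near $K$ of the eikonal equation $\partial_sS_s+|\nabla S_s|^2=0$ with $S_0=S$.
\end{proposition}

For smooth amplitudes, the classical construction gives an approximate solution supported near the rays. Hence the boundary plays no role, and $Q$ contributes $O(h)$ by \eqref{EQ_Duhamel}. The statement extends to $L^2(K)$ by density and unitarity, uniformly on compact sets of amplitudes.

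\subsection{Matching two densities}

\begin{lemma}\label{LEM_match}
Let $O,O'$ be open subsets of $\mathcal M$ or of $\R^d$, and $\mathcal F$ a family of smooth maps from open subsets of $O$ to $O'$. Assume that for every $x\in O$, almost every $y\in O'$ and every $m>0$, some $F\in\mathcal F$ satisfies $F(x)=y$ and $|\det dF(x)|=m$. Let $f\in L^2(O)$ and $k\in L^2(O')$ be nonnegative with $\|f\|=\|k\|$, and let $\eps>0$.

Then there exist a compact set $K\subset\{f>0\}$ and a diffeomorphism $F$ near $K$, with $F(K)\subset\{k>0\}$, such that
$$
\|f-\one_Kf\|+\|F_\#f-k\|\leq\eps.
$$
Moreover, $K$ is a finite disjoint union of compact sets, near each of which $F$ coincides with a member of $\mathcal F$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1$. Consider the pairs $(E,F)$ where $E\subset\{f>0\}$ is compact with positive measure, $F\in\mathcal F$ is a diffeomorphism near $E$, and
$$
\big|\,|\det dF|^{1/2}\,k\circ F-f\,\big|\leq\gamma f\quad\text{on }E.
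$$
Take a maximal family of pairs $(E_j,F_j)$ such that the $E_j$ are disjoint and the $F_j(E_j)$ are disjoint. It is at most countable. Set $A=\{f>0\}\setminus\bigcup E_j$ and $A'=\{k>0\}\setminus\bigcup F_j(E_j)$.

Suppose that $A$ and $A'$ both have positive measure. By Lusin's theorem they contain compact sets $A_0,A_0'$ of positive measure on which $f$ and $k$ are continuous. Choose density points $x$ of $A_0$ and $y$ of $A_0'$, and $F\in\mathcal F$, such that $F(x)=y$ and $|\det dF(x)|=f(x)^2/k(y)^2$. The set $A_0\cap F^{-1}(A_0')$ has density one at $x$. Its intersection with a small closed ball centered at $x$ gives a new pair, contradicting maximality.

Hence $A$ or $A'$ is negligible. The function $\sum_j(F_j)_\#(\one_{E_j}f)$ is within $\gamma\|f\|$ of $k-\one_{A'}k$. Comparing norms, we see that $\|\one_Af\|^2$ and $\|\one_{A'}k\|^2$ are both at most $2\gamma\|f\|^2$. It remains to take $\gamma$ small and to keep a large finite subfamily.
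\end{proof}

\section{RESONANT COUPLING}\label{SEC_coupling}

\subsection{Coupling of two waves}

\begin{lemma}\label{LEM_coupling}
Let $I$ be a compact interval and $Z\subset I\times\Omega$ a compact set. Let $\varphi_h,\chi_h$ be real functions which, near $Z$, converge in $C^\infty$ to solutions $\varphi,\chi$ of the eikonal equation with $\nabla\varphi\neq\nabla\chi$. Let $c$ be a bounded complex function vanishing outside $Z$, and
$$
v_h=2\re\big(ic\,e^{i(\chi_h-\varphi_h)/h}\big).
$$
Assume that $\alpha,\beta\in L^1(I,L^2)$ and $w_h\in C(I,L^2)$ satisfy
\begin{align*}
w_h&=\alpha e^{i\varphi_h/h}+\beta e^{i\chi_h/h}+r_h,\\
(i\partial_s-hH)w_h&=i\big(c\alpha\,e^{i\chi_h/h}-\bar c\beta\,e^{i\varphi_h/h}\big)+r_h'.
\end{align*}
Then the solution of $i\partial_s\psi_h=(hH+v_h)\psi_h$ with the same initial value as $w_h$ satisfies
$$
\limsup_{h\to0}\ \sup_I\|\psi_h-w_h\|\leq\limsup_{h\to0}\int_I\big(2\|c\|_\infty\|r_h\|+\|r_h'\|\big)\dd s.
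$$
\end{lemma}

\begin{proof}
Expanding $v_hw_h$, we find
$$
(i\partial_s-hH-v_h)w_h=r_h'-v_hr_h-ic\beta\,e^{i(2\chi_h-\varphi_h)/h}+i\bar c\alpha\,e^{i(2\varphi_h-\chi_h)/h}.
$$
We must show that the last two terms contribute $o(1)$ to the Duhamel integral. Each has the form $pe^{i\theta_h/h}$ with $p\in L^1(I,L^2)$ supported in $Z$. By the eikonal equations,
$$
\partial_s\theta_h+|\nabla\theta_h|^2\longrightarrow2|\nabla\varphi-\nabla\chi|^2>0
$$
in $C^\infty$ on a neighborhood of $Z$. By density we may assume that $p$ is smooth with compact support in this neighborhood. Then $z_h=hpe^{i\theta_h/h}/(\partial_s\theta_h+|\nabla\theta_h|^2)$ satisfies
$$
z_h=O(h),\qquad(i\partial_s-hH-v_h)z_h=-pe^{i\theta_h/h}+O(h),
$$
because $v_h$ is bounded uniformly in $h$. So the Duhamel integral of $pe^{i\theta_h/h}$ is $O(h)$, uniformly on $I$.
\end{proof}

\subsection{Pulses}

For $c\in\mathbf C$, let $\cR_c$ be the time one map of the system $\dot\alpha=-\bar c\beta$, $\dot\beta=c\alpha$. It is the unitary map
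$$
\cR_c(a,b)=\big(a\cos|c|-\overline{\sgn c}\;b\sin|c|,\ \ b\cos|c|+\sgn c\;a\sin|c|\big).
$$
When $a,b,c$ are functions, it acts pointwise.

\begin{lemma}\label{LEM_pulse}
Let $(K,S)$ be a beam, $c\in L^\infty(K)$, $a\in L^2$, $b\in L^2(K)$ and $(a',b')=\cR_c(a,b)$. For every $\eps>0$ there exist $\sigma\in(0,1)$ and bounded potentials $P_h$, supported in $[0,\sigma h]\times K$ and of cost at most $2\|c\|_\infty$, such that $\Theta_h=e^{i\sigma hH}\Upsilon^{P_h}_{\sigma h,0}$ satisfies
$$
\limsup_{h\to0}\big\|\Theta_h(a+be^{iS/h})-(a'+b'e^{iS/h})\big\|\leq\eps.
$$
\end{lemma}

\begin{proof}
For $s\in[0,\sigma]$, set $(\alpha,\beta)=\cR_{sc/\sigma}(a,b)$ and $w_h=e^{-ishH}(\alpha+\beta e^{iS/h})$. Then
$$
(i\partial_s-hH)w_h=\frac i\sigma\,e^{-ishH}\big(c\alpha\,e^{iS/h}-\bar c\beta\big).
$$
Apply Lemma~\ref{LEM_coupling} with $Z=[0,\sigma]\times K$, the phases $0$ and $S_s$, and the coefficient $c/\sigma$. The functions $\alpha,\beta,c\alpha,\bar c\beta$ stay in a compact subset of $L^2$ independent of $\sigma$, and $(F_s)_\#f\to f$ as $s\to0$ for $f\in L^2(K)$. Hence, by Proposition~\ref{PRO_WKB}, the quantity $\limsup_h\sup_s(\|r_h\|+\sigma\|r_h'\|)$ tends to zero with $\sigma$. The error in Lemma~\ref{LEM_coupling} is therefore at most $\eps$ for small $\sigma$. Take $P_h(t,x)=h^{-1}v_h(t/h,x)$.
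\end{proof}

We call $P_h$ a \emph{pulse}. We use three choices of $c$, which are read off from the formula for $\cR_c$. In the first two, $c=0$ where $b=0$.
\begin{itemize}
\item \emph{Emission.} If $|b|\leq|a|$, some $c$ with $|c|=\arcsin(|b|/|a|)$ maps $(a,0)$ to $\big(\sgn a\,\sqrt{|a|^2-|b|^2},\,b\big)$.
\item \emph{Absorption.} Some $c$ with $|c|=\arcsin\big(|b|/\sqrt{|a|^2+|b|^2}\big)$ maps $(a,b)$ to $\big(\sgn a\,\sqrt{|a|^2+|b|^2},\,0\big)$.
\item \emph{Exchange.} Given $a,a'$ and a constant $0<\vartheta<\pi/2$, one has $\cR_\vartheta(a,b)=(a',b')$ with
\begin{equation}\label{EQ_exchange}
b=\frac{a\cos\vartheta-a'}{\sin\vartheta},\qquad b'=\frac{a-a'\cos\vartheta}{\sin\vartheta}.
\end{equation}
\end{itemize}
If $\|a\|,\|a'\|\leq1$, $\delta=\|a-a'\|>0$ and $\vartheta=\sqrt\delta$, then \eqref{EQ_exchange} gives
\begin{equation}\label{EQ_size}
\|b\|,\ \|b'\|\leq\frac{\delta+\vartheta^2/2}{\sin\vartheta}\leq\frac{3\pi}4\sqrt\delta.
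\end{equation}

\section{FAST TRANSFERS IN A BALL}\label{SEC_ball}

In this section Assumption~\ref{ASS_bounded} holds. Then $H$ has compact resolvent and a ground state $\phi\in\cS$, which is continuous and positive in $\Omega$. Fix $x_0\in\omega$. Choose $\rho>0$ such that $8\rho$ is less than the injectivity radius of $\mathcal M$, and the ball $D$ of center $x_0$ and radius $4\rho$ is strongly convex with $\overline D\subset\omega$.

\begin{definition}
A state $a$ can be \emph{transferred to $a'$ at cost $\kappa$} if, for every $\eps>0$, there exist $\tau\in(0,\eps)$ and a bounded potential $W$, vanishing outside $[0,\tau]\times D$, such that $\|W\|_{1,\infty}\leq\kappa$ and $\|\Upsilon^W_{\tau,0}a-a'\|<\eps$.
\end{definition}

Costs add under concatenation, and for given $a$ and $\kappa$ the set of such $a'$ is closed. Truncation and mollification do not increase the cost, so $W$ can be taken in $C_c^\infty((0,\tau)\times D)$. If $\theta$ is a bounded real function vanishing outside $D$, the potentials $\theta/\tau$ transfer $a$ to $e^{-i\theta}a$ at cost $\|\theta\|_\infty$. To see this, apply \eqref{EQ_Duhamel} to $w(t)=e^{-itH}e^{-it\theta/\tau}a$.

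\subsection{Transport of mass}

\begin{lemma}\label{LEM_transport}
Let $a,a'\in\cS$ coincide outside $D$. Then $a$ can be transferred to $a'$ at cost $3\pi$. If $|a-a'|\leq\eta|a'|$ almost everywhere, with $\eta\leq1/2$, it can be transferred at cost $C\sqrt\eta$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $f^2$ and $k^2$ be the positive and negative parts of $|a|^2-|a'|^2$, so that $\|f\|=\|k\|$. Let $\mathcal F$ consist of the local maps $x\mapsto\exp_x(2\nabla S(x))$ with $\nabla S\neq0$ and with rays in $D$. For $x\neq y$ in $D$, the function $S=\lambda\dist(\cdot,x)^2-\dist(\cdot,y)^2/4$ gives $F(x)=y$ and $dF(x)=4\lambda\,d(\exp_x)_v$, where $v=\exp_x^{-1}y$. So Lemma~\ref{LEM_match} applies. Given $\eps$, it provides a beam $(K,S)$, regular at time $1$, which matches $f$ with $k$ up to $\eps$.

At time $0$ we emit $\one_Kf$ into this beam. By Proposition~\ref{PRO_WKB}, at time $h$ the emitted wave is $b_1e^{iS_1/h}+o(1)$ with $|b_1|=(F_1)_\#f$. We then apply the pulse which absorbs $\one_{F_1(K)}k\sgn b_1$, a function within $\eps$ of $b_1$. Up to an error $O(\eps)$, the resulting state has the argument of $a$, and its modulus is $|a'|$ on $K\cup F_1(K)$ and $|a|$ elsewhere. Since $\big||a|-|a'|\big|\leq f+k$, this state is $|a'|\sgn a+O(\eps)$. A multiplication by a phase completes the transfer.

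Each of the three operations costs at most $\pi$. If $|a-a'|\leq\eta|a'|$, then $f\leq C\sqrt\eta\,|a|$, $k\leq C\sqrt\eta\,|a'|$, and the final phase is $O(\eta)$.
\end{proof}

\subsection{Small errors have small cost}

The next result replaces the pointwise assumption of Lemma~\ref{LEM_transport} by an assumption in $L^2$.

\begin{proposition}\label{PRO_small}
There exist an open ball $B\subset D$ centered at $x_0$ and $\delta_0,C>0$ with the following property. If $a,a'\in\cS$ coincide outside $B$, $\|a-\phi\|\leq\delta_0$ and $\delta=\|a-a'\|\leq\delta_0$, then $a$ can be transferred to $a'$ at cost $C\sqrt\delta$.
\end{proposition}

\begin{proof}
\emph{Geometric constants.} Consider the pairs $(x,v)$ with $\dist(x,x_0)\leq\rho$, $v\in T_x\mathcal M$ and $2\rho<|v|<3\rho$. The points $\exp_x(\pm v)$ lie in $D$, at distance more than $\rho$ from $x_0$. There exist $\mu,C_1>0$ with the following properties.
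\begin{enumerate}
\item[$(i)$] For every such $x$ and every set $N$ of measure less than $\mu$, there is such a $v$ for which both points $\exp_x(\pm v)$ are density points of the complement of $N$.
\item[$(ii)$] For every such $(x,v)$ and every $m\geq1$, there is a smooth $S$ with $2\nabla S(x)=v$ and $m<|\det dF_{\pm1}(x)|<C_1m$.
\end{enumerate}
Indeed, the maps $d(\exp_x)_{\pm v}$ and their inverses are uniformly bounded, which gives $(i)$ by comparing measures. For $(ii)$, take $S$ with Hessian $\lambda\,\mathrm{Id}$ at $x$. Then $dF_{\pm1}(x)=\pm2\lambda\,d(\exp_x)_{\pm v}+O(1)$, so both determinants are uniformly comparable to $\lambda^d$ for large $\lambda$.

We choose $B$ of radius at most $\rho$ and of measure at most $\mu/(8C_1)$. We may assume that $\delta>0$. Let $\vartheta=\sqrt\delta$ and define $b,b'$ on $B$ by \eqref{EQ_exchange}. Set
$$
\eta=C_2\sqrt\delta,\qquad m(x)=1+\frac{|b(x)|^2+|b'(x)|^2}{\eta^2}.
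$$
By \eqref{EQ_size}, we can fix $C_2$, independently of $a$ and $a'$, so that $\int_Bm\leq\mu/(4C_1)$. Let $2c_0=\min_{\overline D}\phi$ and $N_0=\{x\in D\mid|a(x)|<c_0\}$. For small $\delta_0$, the measure of $N_0$ is less than $\mu/2$ and $\eta\leq c_0/2$.

\emph{Construction of the beam.} Consider the beams $(E,S)$, regular at the times $\pm1$, such that $E\subset B$ has positive measure and
$$
F_{\pm1}(E)\subset D\setminus(B\cup N_0),\qquad m\leq|\det dF_{\pm1}|\leq C_1m\quad\text{on }E.
$$
Take a maximal family $(E_j,S^j)$ in which the sets $E_j$ are disjoint, their images at time $1$ are disjoint, and their images at time $-1$ are disjoint. It is at most countable. The union $N$ of $N_0$ and of all these images has measure less than $\mu/2+2C_1\int_Bm\leq\mu$.

We claim that the $E_j$ cover almost all of $B$. If not, their complement in $B$ contains a compact set $A$ of positive measure on which $m$ is continuous. Take a density point $x$ of $A$, then $v$ as in $(i)$, then $S$ as in $(ii)$ for the value $m(x)$. The set of $x'\in A$ such that $F_1(x')$ and $F_{-1}(x')$ are outside $N$ has density one at $x$. A compact subset of positive measure, close to $x$, enlarges the family. This contradiction proves the claim.

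\emph{The transfer.} Let $(K,S)$ be the union of finitely many of these beams. It is regular at the times $\pm1$, and Proposition~\ref{PRO_WKB} gives
$$
e^{ihH}\big(\one_Kbe^{iS/h}\big)=b_-e^{iS_{-1}/h}+o(1),\qquad
e^{-ihH}\big(\one_Kb'e^{iS/h}\big)=b_+e^{iS_1/h}+o(1).
$$
The lower bound on the Jacobians implies $|b_\pm|\leq\eta$. Moreover, $b_\pm$ are supported in the part of $D\setminus B$ where $|a|\geq c_0$.

We emit $b_-$ at time $0$, which does not change the amplitude $a$ on $B$. At time $h$ the emitted wave is $\one_Kbe^{iS/h}+o(1)$, and we apply the exchange with $c=\vartheta\one_K$. At time $2h$ we absorb $b_+$. By Lemma~\ref{LEM_pulse}, this transfers $a$, at cost $2\vartheta+C\eta$, to the state equal to $a'$ on $K$, to $a$ on $B\setminus K$, and to
$$
\sgn a\,\sqrt{|a|^2-|b_-|^2+|b_+|^2}\quad\text{outside }B.
$$
Now let $K$ increase to $\bigcup E_j$. The functions $|b_\pm|$ increase and stay below $\eta$, so these states converge in $L^2$ to some $\tilde a\in\cS$. Hence $a$ can be transferred to $\tilde a$ at the same cost. We have $\tilde a=a'$ on $B$ and outside $D$, and $|\tilde a-a'|\leq(\eta/c_0)^2|a'|$ on $D\setminus B$. By Lemma~\ref{LEM_transport}, $\tilde a$ can be transferred to $a'$ at cost $C\eta$.
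\end{proof}

\section{PROOF OF THEOREM~\ref{THM_main}}\label{SEC_proof_main}

Assertion 2) implies 3) by Baire's theorem. We prove that 1) implies 2) in Sections~\ref{SEC_modulo}--\ref{SEC_global}, and that 3) implies 1) in Section~\ref{SEC_converse}. We use the fact that an eigenfunction of $H$ cannot vanish on a nonempty open set \cite{Aro}.

\subsection{Observability modulo the ground state}\label{SEC_modulo}

Assume \eqref{EQ_obs}. Adding a constant to $Q$ changes neither 1) nor 2), so we may assume that $H\geq0$ and $H\phi=0$. Cover $K_0$ by finitely many balls $B_j$ given by Proposition~\ref{PRO_small}. Let $d_j(f)$ be the distance from $f$ to $\R\phi$ in $L^2(B_j)$.

\begin{lemma}\label{LEM_modulo}
There exists $\gamma\in(0,1)$ such that, for every $f$ in $L^2$,
$$
\max_{0\leq t\leq T}\ \max_j\ d_j(e^{-itH}f)\geq\gamma\dist(f,\R\phi).
$$
If $K_0=\Omega=\mathcal M$, the same holds with the single time $t=0$.
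\end{lemma}

\begin{proof}
Otherwise there are $f_n\in\cS$ with $\re\langle f_n,\phi\rangle=0$ for which the left side tends to zero. We may assume that $f_n$ converges weakly to some $f$. The projection on $\R\phi$ in $L^2(B_j)$ has finite rank. Hence, for each $t\in[0,T]$, the sequence $e^{-itH}f_n$ converges strongly in $L^2(B_j)$, and $e^{-itH}f=r_j(t)\phi$ on $B_j$ with $r_j(t)$ real.

Testing the equation against $C_c^\infty(B_1)$ and using $H\phi=0$, we see that $r_1$ is constant. So $g=f-r_1\phi$ satisfies $e^{-itH}g=0$ on $[0,T]\times B_1$. The function $t\mapsto\one_{B_1}e^{-itH}g$ is holomorphic in the lower half-plane and continuous up to the real axis, so it vanishes identically. Therefore the projection of $g$ on each eigenspace vanishes on $B_1$, and $g=0$. Since $\re\langle f,\phi\rangle=0$, we get $f=0$. Then $\one_{K_0}e^{-itH}f_n\to0$ for each $t\in[0,T]$, which contradicts \eqref{EQ_obs}.

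If $K_0=\mathcal M$ and only $t=0$ is used, then $f_n$ converges strongly to a function which is a real multiple of $\phi$ on each $B_j$. By connectedness the limit is $\pm\phi$, again a contradiction.
\end{proof}

Let $\psi,\psi'\in\cS$ with $\one_{B_j}\psi'\neq0$, and let $r=\|\one_{B_j}\psi\|/\|\one_{B_j}\psi'\|$. We denote by $\psi^\sharp\in\cS$ the state equal to $r\psi'$ on $B_j$ and to $\psi$ elsewhere. Expanding the squares gives
\begin{equation}\label{EQ_gain}
r\big(\|\psi-\psi'\|^2-\|\psi^\sharp-\psi'\|^2\big)=\|\psi-\psi^\sharp\|^2.
\end{equation}

\subsection{Local exact controllability}

\begin{proposition}\label{PRO_local}
There exist $\delta_1,C>0$ such that every $\psi_0\in\cS$ with $\|\psi_0-\phi\|\leq\delta_1$ is steered exactly to $\phi$ at time $T$ by some $V\in\mathcal V_\omega\cap L^1([0,T],C_0(\omega))$ of cost at most $C\|\psi_0-\phi\|^{1/2}$.
\end{proposition}

\begin{proof}
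Let $\kappa>0$ be small. Suppose that $V\in C_c^\infty((0,T)\times\omega)$ has cost at most $\kappa$ and that $\delta=\|\Upsilon^V_{T,0}\psi_0-\phi\|$ lies in $(0,\kappa]$. We show how to improve $V$.

Set $\psi(t)=\Upsilon^V_{t,0}\psi_0$, $\psi'(t)=\Upsilon^V_{t,T}\phi$ and $z=\psi-\psi'$. Then $\|z(t)\|=\delta$, and \eqref{EQ_Duhamel} gives
$$
\|\psi'(t)-\phi\|\leq\kappa,\qquad\|\psi(t)-\phi\|\leq2\kappa,\qquad\|z(t)-e^{-itH}z(0)\|\leq\kappa\delta.
$$
Since $\re\langle z,\psi+\psi'\rangle=0$, we have $|\re\langle z(0),\phi\rangle|\leq2\kappa\delta$, hence $\dist(z(0),\R\phi)\geq\delta/2$. By Lemma~\ref{LEM_modulo} and continuity, for small $\kappa$ there exist $t\in(0,T)$ and $j$ such that $d_j(z(t))\geq\gamma\delta/3$.

Form $\psi^\sharp$ from $\psi(t)$, $\psi'(t)$ and $B_j$. We have $|r-1|\leq C\delta$ and, on $B_j$,
$$
\psi(t)-\psi^\sharp=z(t)-(r-1)\phi-(r-1)(\psi'(t)-\phi).
$$
For small $\kappa$ it follows that $r\leq2$ and $\gamma\delta/4\leq\|\psi(t)-\psi^\sharp\|\leq C\delta$. By \eqref{EQ_gain},
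$$
\|\psi^\sharp-\psi'(t)\|^2\leq(1-\gamma^2/32)\,\delta^2.
$$
Proposition~\ref{PRO_small} transfers $\psi(t)$ to $\psi^\sharp$ at cost $C\sqrt\delta$. Let $W$ be a smooth potential for this transfer, started at time $t$. Its duration and its error are arbitrarily small, and $V$ is bounded. So we can choose $W$ such that
$$
\|\Upsilon^{V+W}_{T,0}\psi_0-\phi\|^2\leq(1-\gamma^2/64)\,\delta^2.
$$

Start from $V=0$ and iterate, stopping if the error vanishes. The errors decrease geometrically, so the sum of the costs is at most $C\|\psi_0-\phi\|^{1/2}$. For small $\delta_1$ this is at most $\kappa$, and every step is justified. The sum of the corrections converges in $L^1([0,T],C_0(\omega))$, is supported in a fixed compact subset of $\omega$, and steers $\psi_0$ to $\phi$.
\end{proof}

\subsection{Global exact controllability}\label{SEC_global}

We now use \eqref{EQ_gain} with $\psi'=\phi$, so that $r$ is bounded. Let $\psi\in\cS$ satisfy $\|\psi-\phi\|\geq\delta_1$, and set $\psi(t)=e^{-itH}\psi$. We claim that, for some $t\in[0,T]$ and some $j$, the norm $\|\psi(t)-\psi(t)^\sharp\|$ is at least a positive constant independent of $\psi$.

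Let $2c_1=\|\one_{B_1}\phi\|$. If $\|\psi+\phi\|\geq c_1$, then
$$
\dist(\psi,\R\phi)=\tfrac12\|\psi-\phi\|\,\|\psi+\phi\|\geq\tfrac12\delta_1c_1,
$$
and the claim follows from Lemma~\ref{LEM_modulo}. Otherwise take $t=0$ and $j=1$. Then $\|\psi-\psi^\sharp\|\geq2c_1(1+r)-c_1\geq c_1$.

By \eqref{EQ_gain} and Lemma~\ref{LEM_transport}, we can therefore decrease $\|\psi-\phi\|^2$ by a fixed amount, by waiting at most $T$ and making one transfer of cost $3\pi$. After a bounded number of such steps, Proposition~\ref{PRO_local} applies. Hence every state is steered exactly to $\phi$, with uniformly bounded time and cost.

If $\psi(t)$ solves \eqref{EQ_main} with potential $V(t)$, then $\overline{\psi(-t)}$ solves it with potential $V(-t)$. Reversing a trajectory from $\overline{\psi_1}$ to $\phi$ thus gives one from $\phi$ to $\psi_1$. Since we may rest at $\phi$ for any length of time, assertion 2) follows, with a uniform bound on the cost.

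If $\omega=\Omega=\mathcal M$, take $K_0=\mathcal M$. By the last part of Lemma~\ref{LEM_modulo}, the whole argument works for every $T>0$ with constants independent of $T$. The transfers are arbitrarily short, so $T_0=0$.

\subsection{The obstruction}\label{SEC_converse}

\begin{lemma}\label{LEM_nowhere}
Let $Y\subset\cS$. If some sequence $f_n\in\cS$ tends weakly to zero and $\sup_{\psi\in Y}|\langle\psi,f_n\rangle|\to0$, then $Y$ is nowhere dense in $\cS$.
\end{lemma}

\begin{proof}
The closure of $Y$ has the same property. So, for $\psi\in\cS$ and $0<\eps<1$, it does not contain $(\psi+\eps f_n)/\|\psi+\eps f_n\|$ when $n$ is large.
\end{proof}

Assume that 1) fails, and let $K\subset\omega$ be compact with nonempty interior. By \cite[Theorem 5.1]{Mil}, observability from $K$ in some time is equivalent to an estimate
$$
\|f\|^2\leq C\|(H-\lambda)f\|^2+C\|\one_Kf\|^2\qquad\text{for all }f\in D(H),\ \lambda\in\R.
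$$
Hence there are $f_n\in\cS$ and $\lambda_n\in\R$ with $\|(H-\lambda_n)f_n\|+\|\one_Kf_n\|\to0$. A bounded subsequence of $(\lambda_n)$ would produce an eigenfunction vanishing on $K$. So $|\lambda_n|\to\infty$, and $f_n$ tends weakly to zero.

Let $l\in\mathbf N$ and $t\leq l$, and let $V$ be supported in $K$ with cost at most $l$ on $[0,t]$. By \eqref{EQ_Duhamel} applied to $e^{-it\lambda_n}f_n$,
$$
|\langle\Upsilon^V_{t,0}\psi_0,f_n\rangle|\leq|\langle\psi_0,f_n\rangle|+l\|(H-\lambda_n)f_n\|+l\|\one_Kf_n\|.
$$
By Lemma~\ref{LEM_nowhere}, the states $\Upsilon^V_{t,0}\psi_0$ obtained in this way form a nowhere dense set. Taking the union over $l$ and over a compact exhaustion of $\omega$, we find that $\mathcal A(\psi_0,\mathcal V_\omega)$ is meager for every $\psi_0$. This completes the proof of Theorem~\ref{THM_main}.

\section{PROOF OF THEOREM~\ref{THM_whole}}\label{SEC_proof_whole}

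\subsection{Mirrors}

In this subsection $H=-\Delta$ on $\R^d$. We call a beam $(K,S)$ \emph{quadratic} if $G=2\nabla S$ is injective on $K$, and $K$ is a finite disjoint union of compact sets $E_j$ near which $S=\lambda_j|x-y_j|^2/4$, with $\lambda_j>0$. Lemma~\ref{LEM_match} applies to the maps $x\mapsto\lambda(x-y)$, with $O=\R^d$ and $O'=\R^d\setminus\{0\}$. The map it produces is the map $G$ of a quadratic beam.

Completing the square in the kernel of $e^{it\Delta}$ gives, when $m=1+\lambda t/h\neq0$,
$$
e^{it\Delta}\big(fe^{i\lambda|x|^2/(4h)}\big)(x)=\nu\,|m|^{-d/2}e^{i\lambda|x|^2/(4hm)}\big(e^{i(t/m)\Delta}f\big)(x/m),
$$
where $\nu$ has modulus one and depends only on the sign of $m$. We apply this to each piece of a quadratic beam, in the variable $X=hx$. For $f\in L^2(K)$ we obtain, locally uniformly in $t\neq0$,
\begin{equation}\label{EQ_far}
h^{-d/2}e^{it\Delta}\big(fe^{iS/h}\big)(X/h)=A(t,X)\,e^{i\varphi_h(t,X)/h^2}+o(1).
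\end{equation}
Here $A$ does not depend on $h$, and
$$
|A(t,\cdot)|=\cD_t|G_\#f|,\qquad\text{where }\cD_tk(X)=|t|^{-d/2}k(X/t).
$$
Near $tG(E_j)$ the phase is $\varphi_h=|X-hy_j|^2/(4(t+h/\lambda_j))$. It converges in $C^\infty$ to $|X|^2/(4t)$, which solves the eikonal equation.

\begin{lemma}\label{LEM_mirror}
Let $J\subset(t_1,t_2)$ be a compact interval of length $|J|>0$. For $l=1,2$, let $(K_l,S^l)$ be a quadratic beam, $G_l=2\nabla S^l$ and $f_l\in L^2(K_l)$. Assume that
$$
\big\|\cD_{t-t_1}|(G_1)_\#f_1|-\cD_{t-t_2}|(G_2)_\#f_2|\big\|\leq\eps\qquad\text{for }t\in J.
$$
Then there exist $C>0$ and potentials $M_h$, supported in $J\times\{C^{-1}\leq h|x|\leq C\}$ and bounded by $\pi/|J|$, such that for every bounded compactly supported potential $V$,
$$
\limsup_{h\to0}\big\|\Upsilon^{V+M_h}_{t_2,t_1}\big(f_1e^{iS^1/h}\big)-f_2e^{iS^2/h}\big\|\leq\pi\eps\,(1+\|V\|_{1,\infty}).
$$
\end{lemma}

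\begin{proof}
Let $g_l(t)=e^{i(t-t_l)\Delta}(f_le^{iS^l/h})$, with amplitude $A_l$ in \eqref{EQ_far}. Let $\theta(t)$ be $0$ before $J$, $\pi/2$ after $J$, and affine on $J$. Set $w_h=g_1\cos\theta+g_2\sin\theta$, so that
$$
(i\partial_t+\Delta)w_h=i\theta'\,(g_2\cos\theta-g_1\sin\theta).
$$
In the variable $X$ the free equation reads $i\partial_t\psi=-h^2\Delta_X\psi$. We apply Lemma~\ref{LEM_coupling} on $J$, with parameter $h^2$, with the phases of $g_1$ and $g_2$, and with
\begin{gather*}
Z=\{(t,X)\mid t\in J,\ X\in(t-t_1)G_1(K_1)\cap(t-t_2)G_2(K_2)\},\\
\alpha=A_1\cos\theta,\qquad\beta=A_2\sin\theta,\qquad c=\theta'\,\one_Z\,\sgn A_2\,\overline{\sgn A_1}.
\end{gather*}
The gradients $X/(2(t-t_l))$ of the limit phases differ on $Z$, because $X\neq0$ there.

Both $|c\,A_1-\theta'A_2|$ and $|\bar c\,A_2-\theta'A_1|$ are at most $\theta'\big||A_1|-|A_2|\big|$. This is also true outside $Z$, where $A_1A_2=0$. Hence $r_h=o(1)$ and $\|r_h'\|\leq2\theta'\eps+o(1)$. Let $M_h$ be the potential given by Lemma~\ref{LEM_coupling}, written in the variable $x$. The solution with potential $M_h$ issued from $g_1(t_1)$ stays within $\pi\eps+o(1)$ of $w_h$ on $[t_1,t_2]$.

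Finally, \eqref{EQ_far} shows that $\|V(t)w_h(t)\|\to0$ for each $t\in(t_1,t_2)$. The conclusion follows from \eqref{EQ_Duhamel} and dominated convergence.
\end{proof}

\subsection{One correction}

Set $t_1=0$, $t_2=T/3$, $t_3=2T/3$, $J_1=[T/9,2T/9]$ and $J_2=[4T/9,5T/9]$.

\begin{proposition}\label{PRO_step}
Under Assumption~\ref{ASS_whole}, let $V$ be a bounded compactly supported potential, $\psi_0,\psi_1\in\cS$ and $\delta=\|\Upsilon^V_{T,0}\psi_0-\psi_1\|$. For all $\eta,R>0$ there exist bounded compactly supported potentials $P$ and $M$ such that
$$
\|P\|_{1,\infty}\leq12\sqrt\delta,\qquad|M|\leq\frac{9\pi}T\,\one_{(J_1\cup J_2)\times\{|x|>R\}},\qquad\|\Upsilon^{V+P+M}_{T,0}\psi_0-\psi_1\|<\eta.
$$
\end{proposition}

\begin{proof}
We may assume that $\delta>0$.

\emph{Reduction to $Q=0$.} Let $r=2q/(q-1)$ and $p=4q/d>2$. The Strichartz estimate of \cite{Yaj} bounds $e^{-itH}f$ in $L^p([0,T],L^r)$ by $C\|f\|$, where $C$ depends only on $d$, $q$, $T$ and a bound for $\|Q\|_{L^q}$. By the Duhamel formula and Minkowski's inequality, the solutions with a potential $W$ satisfy the same estimate with constant $C(1+\|W\|_{1,\infty})$. Let $\tilde Q$ be a bounded compactly supported truncation of $Q$, with propagator $\tilde\Upsilon$. The Duhamel formula and H\"older's inequality give
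$$
\|\Upsilon^W_{T,0}-\tilde\Upsilon^W_{T,0}\|\leq C(1+\|W\|_{1,\infty})^2\,\|Q-\tilde Q\|_{L^q}.
$$
This is arbitrarily small, uniformly for $W$ of bounded cost, and $\tilde Q$ can be included in $V$. It is therefore enough to treat $Q=0$, with $11.5$ in place of $12$.

\emph{The amplitudes.} Set $\psi(t)=\Upsilon^V_{t,0}\psi_0$ and $\psi'(t)=\Upsilon^V_{t,T}\psi_1$, and define
$$
\vartheta=\sqrt\delta,\qquad\theta=\arctan\frac{\|\psi(t_2)\cos\vartheta-\psi'(t_2)\|}{\sin\vartheta}.
$$
By \eqref{EQ_size}, $0<\theta\leq\frac{3\pi}4\sqrt\delta$. Let $a=\psi(t_2)\cos\theta$ and $a'=\psi'(t_2)\cos\theta$, and define $b,b'$ by \eqref{EQ_exchange}. The choice of $\theta$ gives $\|b\|=\sin\theta$. Since $\cR_\vartheta$ is unitary, $\|b'\|=\sin\theta$ as well.

\emph{The beams.} Let $\eps>0$. Below, the constants in $O(\eps)$ depend only on $V$, $\vartheta$ and $\theta$. Choose normalized indicator functions $e_1,\dots,e_n$ of disjoint sets, and numbers $\beta_j,\beta_j'\geq0$, such that
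$$
\sum\beta_j^2=\sum\beta_j'^2=\sin^2\theta,\qquad|b|=\sum\beta_je_j+O(\eps),\qquad|b'|=\sum\beta_j'e_j+O(\eps).
$$
Let $k_j$ be the function $|X|^{-d/2}\one_{\{jL<\log|X|<(j+1)L\}}$, normalized in $L^2$. Then $\|\cD_tk_j-k_j\|=O(L^{-1/2})$, locally uniformly in $t\neq0$. Set $k=\sum\beta_jk_j$ and $k'=\sum\beta_j'k_j$. Fix $L$ so large that
\begin{equation}\label{EQ_invariant}
\|\cD_{t-t_l}k-k\|+\|\cD_{t-t_l}k'-k'\|\leq\eps\qquad\text{for }t\in J_1\cup J_2,\ l=1,2,3.
\end{equation}
By Lemma~\ref{LEM_match}, we match each $e_j$ with $k_j$ up to $\eps/n$. The union of the resulting beams is a quadratic beam $(K_2,S^2)$ such that
$$
|(G_2)_\#b|=k+O(\eps),\qquad|(G_2)_\#b'|=k'+O(\eps).
$$
Outside $K_2$, the functions $b$ and $b'$ have norm $O(\eps)$. So do $a$ and $a'$, which are linear combinations of $b$ and $b'$. Finally, choose quadratic beams $(K_1,S^1)$ and $(K_3,S^3)$ which match, up to $\eps$, the function $|\psi(t_1)|\sin\theta$ with $k$ and the function $|\psi'(t_3)|\sin\theta$ with $k'$.

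\emph{The control.} Let $P$ be the sum of three pulses of accuracy $\eps$, started at $t_1,t_2,t_3$, on these three beams, with $c=\theta\one_{K_1}$, $c=\vartheta\one_{K_2}$ and $c=-\theta\one_{K_3}$. Its cost is at most $4\theta+2\vartheta\leq(3\pi+2)\sqrt\delta<11.5\sqrt\delta$. Since $V$ is bounded, each pulse acts as the jump $\Theta_h$ inserted at time $t_l$, up to $O(h)$.

Let $M$ be the sum of two mirrors. The first one, on $J_1$, joins the amplitude $\one_{K_1}\psi(t_1)\sin\theta$ to $\one_{K_2}b$. The second one, on $J_2$, joins $\one_{K_2}b'$ to $\one_{K_3}\psi'(t_3)\sin\theta$. By \eqref{EQ_invariant}, Lemma~\ref{LEM_mirror} applies to both with error $O(\eps)$. The potential $M$ is uniformly bounded and its support goes to infinity as $h\to0$. By \eqref{EQ_Duhamel}, its effect on the fixed solutions $\psi$ and $\psi'$ is $o(1)$.

Up to $O(\eps)+o(1)$, the state therefore takes the following successive values:
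$$
\begin{array}{ll}
\text{after the first pulse:}&\psi(t_1)\cos\theta+\one_{K_1}\psi(t_1)\sin\theta\;e^{iS^1/h},\\[2pt]
\text{before the second pulse:}&a+\one_{K_2}b\,e^{iS^2/h},\\[2pt]
\text{after the second pulse:}&a'+\one_{K_2}b'e^{iS^2/h},\\[2pt]
\text{before the third pulse:}&\psi'(t_3)\cos\theta+\one_{K_3}\psi'(t_3)\sin\theta\;e^{iS^3/h},\\[2pt]
\text{after the third pulse:}&\psi'(t_3).
\end{array}
$$
At time $T$ it is $\psi_1+O(\eps)+o(1)$. It remains to choose $\eps$ small, and then $h$ small.
\end{proof}

\subsection{Convergence of the corrections}

Start from $V_0=0$. Proposition~\ref{PRO_step} gives, recursively, potentials $V_n=V_{n-1}+P_n+M_n$ such that
$$
\|\Upsilon^{V_n}_{T,0}\psi_0-\psi_1\|<10^{-4}\,4^{-n}.
$$
At each step we take $R$ so large that the supports of the $M_n$ are pairwise disjoint. Then $\sum|M_n|\leq\frac{9\pi}T\one_{J_1\cup J_2}(t)$, so all the mirrors together cost at most $2\pi$. The initial error is at most $2$, so $\sum\|P_n\|_{1,\infty}\leq12\sqrt2+0.12$.

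Hence $V_n$ converges almost everywhere, with an integrable majorant, to a potential $V$ of cost at most $2\pi+12\sqrt2+0.12<24$. By Section~\ref{SEC_notation}, $\Upsilon^V_{T,0}\psi_0=\lim\Upsilon^{V_n}_{T,0}\psi_0=\psi_1$. This proves Theorem~\ref{THM_whole}.

\section{PROOF OF PROPOSITION~\ref{PRO_sphere}}\label{SEC_sphere}

Let $\one_w$ be the indicator function of the $w$-neighborhood of the equator of $\mathbf S^2$. We show that the solutions cannot concentrate on the equator. As in \cite{BCC}, the argument is an induction on the terms of the Dyson expansion.

\begin{lemma}\label{LEM_equator}
Fix $w',l>0$ and $1\leq r<\infty$. The norm $\nu(w,w')$ of the operator $f\mapsto\one_we^{it\Delta}(1-\one_{w'})f$, from $L^2$ to $L^r([0,l],L^2)$, tends to zero with $w$.
\end{lemma}

\begin{proof}
By periodicity, H\"older's inequality and the trivial bound for $r=\infty$, it is enough to treat $l=2\pi$ and $r=2$. Choose smooth functions with $\one_w\leq\chi_w\leq\one_{2w}$ and $1-\one_{w'}\leq\zeta\leq1-\one_{w'/2}$, and let $T_wf=\chi_we^{it\Delta}\zeta f$. We must prove that $\|T_w\|\to0$.

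We use Weinstein's averaging \cite{Wei}. Let $\Pi_k$ be the spectral projections of $\Delta$, and $\Lambda=(-\Delta+1/4)^{1/2}$. The eigenvalues of $-\Delta$ and $\Lambda$ are $k(k+1)$ and $k+1/2$, so
$$
T_w^*T_w=2\pi\,\zeta\sum_k\Pi_k\chi_w^2\Pi_k\,\zeta=\zeta\int_0^{2\pi}e^{it\Lambda}\chi_w^2e^{-it\Lambda}\dd t\;\zeta.
$$
By Egorov's theorem, this is a pseudodifferential operator of order zero. Its principal symbol is $\zeta^2$ times the integral of $\chi_w^2$ along the great circle, which is $O(w/w')$ when the circle meets the support of $\zeta$. Hence $\limsup\|T_wg_n\|^2\leq Cw/w'$ whenever $g_n$ tends weakly to zero and $\|g_n\|\leq2$.

Let now $w_n\to0$, and let $f_n\in\cS$ converge weakly to $f$. For fixed $w$ and large $n$,
$$
\|T_{w_n}f_n\|\leq\|T_{w_n}f\|+\|T_w(f_n-f)\|.
$$
The first term tends to zero. Since $w$ is arbitrary, $\|T_{w_n}f_n\|\to0$, and the lemma follows by weak compactness.
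\end{proof}

Fix $1<p<\infty$ and $l\in\mathbf N$, and let $r$ be the conjugate exponent of $p$. Consider the potentials with $\int_0^l\|V(t)\|_\infty^p\dd t\leq l$. The solution is $\psi=\sum_j\psi^{(j)}$, where
$$
\psi^{(0)}(t)=e^{it\Delta}\psi_0,\qquad\psi^{(j+1)}(t)=-i\int_0^te^{i(t-s)\Delta}V(s)\psi^{(j)}(s)\dd s,
$$
and $\|\psi^{(j)}(t)\|\leq l^j/j!$ for $t\leq l$. Let $n_j(w)$ be the supremum, over these potentials, of the norm of $\one_w\psi^{(j)}$ in $L^r([0,l],L^2)$. Then $n_0(w)\to0$ as $w\to0$. Splitting $\psi^{(j)}$ into $\one_{w'}\psi^{(j)}$ and $(1-\one_{w'})\psi^{(j)}$, and using the inequalities of H\"older and Minkowski, we get
$$
n_{j+1}(w)\leq l\,n_j(w')+\frac{l^{j+1}}{j!}\,\nu(w,w').
$$
Letting $w\to0$ and then $w'\to0$, we obtain by induction that $n_j(w)\to0$ for every $j$. The factorial bound gives $\sum_jn_j(w)\to0$.

Let $f_k$ be the normalized spherical harmonic proportional to $(x_1+ix_2)^k$. This sequence tends weakly to zero, and $\|(1-\one_w)f_k\|\to0$ for every $w>0$. By the Duhamel formula, for $t\leq l$,
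$$
|\langle\psi(t),f_k\rangle|\leq|\langle\psi_0,f_k\rangle|+l\sum_jn_j(w)+l\,\|(1-\one_w)f_k\|.
$$
So $\langle\psi(t),f_k\rangle\to0$, uniformly in $t\leq l$ and in $V$. By Lemma~\ref{LEM_nowhere}, these states form a nowhere dense subset of $\cS$. The union over $l$ and over rational $p>1$ contains $\mathcal A(\psi_0,\mathcal V^{>1})$, which proves Proposition~\ref{PRO_sphere}.

\end{document}
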